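# Confidence intervals for multiple correlation coefficients when the dimension may exceed the sample size

Claude

*Autonomous unpublished manuscript*

## Summary

The adjusted squared multiple correlation coefficient is asymptotically normal when the ratio of the dimension to the sample size has a limit $q<1$, but it is undefined when the dimension exceeds the sample size. We construct an estimator that is asymptotically normal for every $q\in(0,\infty)$. We assume an independent component model with uniformly integrable fourth powers, a population coefficient bounded away from one, and known positive upper and lower bounds on the eigenvalues of the covariance matrix of the covariates. That matrix is otherwise unknown, and no sparsity is assumed. For $q\geq1$ the limit is free of kurtosis and yields confidence intervals with asymptotically exact coverage. For $q>1$ their length is $n^{-\omega_n/2+o(1)}$, where $\omega_n$ is a harmonic measure determined by the population spectrum. No procedure has a better exponent uniformly over Gaussian populations with nearly the same spectrum.

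*Some key words*: Harmonic measure; Independent component model; Multiple correlation; U-statistic.

## 1. Introduction

The multiple correlation coefficient $\rho$ is the largest correlation between a response $y$ and a linear function of a $p$-dimensional covariate $x$. This article concerns inference on $\rho^2$ from $n$ observations when $p/n\to q$.

For $q<1$, Zheng et al. (2014) established consistency and asymptotic normality of the adjusted sample coefficient under an independent component model. Their theorem has been followed by results for linear models (Guo & Cheng, 2022), for general independent components (Li & Hong, 2024) and for elliptical populations (Hong et al., 2025). All of these invert the sample covariance matrix and need $q<1$.

When $p>n$, available limit distributions and intervals rely on sparsity (Cai & Guo, 2020), or on a covariance matrix that is known, estimable or specially related to the regression coefficients (Dicker, 2014; Janson et al., 2017; Chen et al., 2024). Without such information, consistent estimation is impossible if $p\geq n^{1+c}$ (Verzelen & Gassiat, 2018).

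The closest work to ours assumes only bounds on the eigenvalues. Kong & Valiant (2018) combine unbiased moment estimators with polynomial approximation and prove an error bound that implies consistency. Hong et al. (2026) estimate $\rho^2$ consistently for every finite $q$ by moment matching. Neither gives a limit distribution. Relatedly, Lu (2026) studies optimal rates for linear functionals of the regression coefficients.

We prove a central limit theorem under such eigenvalue bounds for every $q\in(0,\infty)$, with a fully data-based standard error when $q\geq1$. The main tool is a Gaussian moment formula for U-statistics of growing order. It determines the variance to within a factor $1+o(1)$, so that we can estimate the variance and minimize it from the data. We also show that for $q>1$ the resulting length has the optimal exponent for each population spectrum.

## 2. A review of the case $p<n$

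Let $Y_i=(y_i,x_i^T)^T$ $(i=1,\ldots,n)$ be a random sample with

$$
Y_i=E(Y_i)+\begin{pmatrix}d^T\\ D\end{pmatrix}X_i,\qquad 
\operatorname{cov}(Y_i)=\begin{pmatrix}\sigma_{11}&\sigma_{(1)}^T\\ \sigma_{(1)}&\Sigma_{22}\end{pmatrix}. \tag{1}
$$

Here $d\neq0$, $D$ is a $p\times m$ matrix of rank $p$, and $X_i$ has independent components with mean 0 and variance 1. Our $p$ counts the covariates only. The parameter is $\rho^2=\sigma_{(1)}^T\Sigma_{22}^{-1}\sigma_{(1)}/\sigma_{11}$.

Theorem 2 of Zheng et al. (2014) concerns identically distributed components with a finite fourth moment. For $q<1$ and $\rho>0$, and with a restriction on $d$ or on the kurtosis, its conclusion for the adjusted coefficient $R^{*2}$ simplifies to

$$
n^{1/2}(R^{*2}-\rho^2)\to N\Big\{0,\ 4\rho^2(1-\rho^2)^2+\frac{2q(1-\rho^2)^2}{1-q}\Big\}. \tag{2}
$$

Let $d_0$ be the projection of $d$ on the null space of $D$, so that $d_0^TX_i$ is the population residual. Put

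$$
\tau^2=\sigma_{11}^{-2}\operatorname{var}\{(1-\rho^2)(d^TX_1)^2-(d_0^TX_1)^2\}.
$$

The first term of the variance in (2) is the value of $\tau^2$ under Gaussian kurtosis; the effect of general kurtosis was found by Li & Hong (2024). The second term diverges as $q\uparrow1$.

## 3. An approximation framework for every ratio

The population, including $m$, may vary with $n$, subject to the following conditions.

*Condition* 1. The variables $X_{1j}^4$ are uniformly integrable over $j$ and $n$.

*Condition* 2. We have $q_n=p/n\to q\in(0,\infty)$ and $\limsup\rho^2<1$.

*Condition* 3. The eigenvalues $\lambda_1,\ldots,\lambda_p$ of $\Sigma_{22}$ lie in $[a,1]$ for a known constant $a\in(0,1)$.

Condition 1 holds if the components have a common fixed law with finite fourth moment. Any known positive bounds on the eigenvalues reduce to Condition 3 after rescaling $x$.

Let $\mu_0=\sigma_{11}$ and, for $k\geq1$, let $\mu_k=\sigma_{(1)}^T\Sigma_{22}^{k-1}\sigma_{(1)}$ and $\alpha_k=n^{-1}\operatorname{tr}\Sigma_{22}^k$. We estimate these as in Kong & Valiant (2017, 2018), taking differences to remove the mean. Let $\hat\mu_0$ be the sample variance of $y$. For $k\geq1$, let $\hat\mu_k$ be the average of

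$$
u_0(z_0^Tz_1)(z_1^Tz_2)\cdots(z_{k-1}^Tz_k)u_k,\qquad (u_l,z_l^T)^T=2^{-1/2}(Y_{i_l}-Y_{j_l}),
$$

over all distinct indices $i_0,j_0,\ldots,i_k,j_k$. Replacing $u_0u_k$ by $z_0^Tz_k/n$ defines $\hat\alpha_{k+1}$.

Put $M=\lceil(\log n)^2\rceil$. For a real polynomial $P(t)=\sum_{j=0}^Mc_jt^j$, define

$$
\hat\rho^2(P)=\hat\mu_0^{-1}\sum_{j=0}^Mc_j\hat\mu_{j+1},\qquad b(P)=\max_{a\leq t\leq1}|1-tP(t)|.
$$

The quantity $b(P)$ bounds the approximation error. To describe the variance, introduce the formal series

$$
\psi(w,z)=\mu_0^{-1}\sum_{j,l\geq0}\mu_{j+l}w^{-j}z^{-l},\qquad \phi(w,z)=\sum_{j,l\geq1}\alpha_{j+l}w^{-j}z^{-l}.
$$

Let $\gamma_{jl}$ be the coefficient of $w^{-j-1}z^{-l-1}$ in $\psi^2\phi/(1-\phi)$, and set

$$
V(P)=\frac2n\sum_{j,l=0}^Mc_jc_l\gamma_{jl}. \tag{3}
$$

This involves $\mu_k$ and $\alpha_k$ only for $k\leq2M+2$. Substituting their estimators gives $\hat V(P)$.

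Following the optimal recovery principle (Donoho, 1994), we minimize the variance subject to a bound on the bias. Fix $\ell_n\to\infty$ with $\ell_n\leq\log n$. Let $\hat\beta\in[1/n,1/2]$ solve

$$
\min\{\hat V(P):b(P)\leq\beta\}=\ell_n^2\beta^2, \tag{4}
$$

and let $\hat P$ attain the minimum at $\hat\beta$, with ties broken lexicographically. Our estimator and standard error are

$$
\hat\rho^2=\hat\rho^2(\hat P),\qquad \hat s=\hat V(\hat P)^{1/2}=\ell_n\hat\beta .
$$

With probability tending to one, (4) has a unique solution. Otherwise, set $\hat\rho^2=0$ and $\hat s=1$.

**Theorem 1.** *Under model (1) and Conditions 1–3, there are a constant $c>0$ and nonrandom $s_n$, with $cn^{-1/2}\leq s_n\leq n^{-c}$ for large $n$, such that $\hat s/s_n\to1$ in probability and*

$$
\frac{\hat\rho^2-\rho^2}{(\hat s^2+\tau^2/n)^{1/2}}\to N(0,1) \tag{5}
$$

*in distribution. If $q<1$, then $ns_n^2=2q(1-\rho^2)^2/(1-q)+o(1)$. If $q\geq1$, then $ns_n^2\to\infty$ and*

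$$
(\hat\rho^2-\rho^2)/\hat s\to N(0,1). \tag{6}
$$

For $q\geq1$, the interval $\hat\rho^2\pm z_{\alpha/2}\hat s$ therefore has coverage tending to $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. No condition on $\|d\|_\infty$ and no estimate of kurtosis is needed. The value $\rho=0$ is allowed, as are sequences tending to it.

For $q<1$ and Gaussian kurtosis, (5) has exactly the variance in (2). In that range $R^{*2}$ remains preferable, since it is simpler and does not need Condition 3. The gain is the range $q\geq1$.

## 4. Length of the confidence interval

Suppose that $q>1$, and consider the compact set

$$
K_0=\Big\{w\in\mathbb C:\ \frac1n\sum_{j=1}^p\frac{\lambda_j^2}{|w-\lambda_j|^2}\geq1\Big\}.
$$

This set is familiar from the analysis and inversion of the Marčenko–Pastur equation (Silverstein & Choi, 1995; Deitmar, 2025). The origin is an interior point because $q_n>1$. Let $\omega_n$ be the probability that planar Brownian motion started at 0 reaches $\partial K_0$ before $[a,1]$.

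Let $\mathcal G_n$ be the class of Gaussian populations with $\rho^2\leq2/3$ whose covariates have covariance eigenvalues $\lambda_j'\in[a,1]$ satisfying $\sum_j|\lambda_j'-\lambda_j|\leq n^{2/3}$ in some ordering.

**Theorem 2.** *Under model (1) and Conditions 1–3 with $q>1$, the sequence $\omega_n$ is bounded away from 0 and 1, and the following hold.*

(i) *We have $s_n=n^{-\omega_n/2+o(1)}$. The same formula holds along every sequence of populations from $\mathcal G_n$.*

(ii) *For every $\eta>0$ and all estimators $T_n$,*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal G_n}\operatorname{pr}\big(|T_n-\rho^2|>n^{-\omega_n/2-\eta}\big)\geq1/2 .
$$

*If an interval has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal G_n$, then at some member of $\mathcal G_n$ its length exceeds $n^{-\omega_n/2-\eta}$ with probability at least $1-2\alpha-o(1)$.*

Thus (4) attains the exponent belonging to the actual spectrum, without knowing that spectrum. For example, if $\Sigma_{22}=\lambda I$, then $K_0$ is the disc with centre $\lambda$ and radius $\lambda q_n^{1/2}$, and $\omega_n$ decreases with $\lambda$. For fixed $\lambda$ it tends to zero with $a$, so no polynomial rate is possible if the lower bound in Condition 3 is dropped.

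These results are asymptotic, and we have not assessed the approximation numerically. Direct evaluation of the U-statistics takes $n^{O(M)}$ operations, so a fast implementation remains to be found.

## Appendix

We first fix notation and a truncation. Sections A.1–A.3 prove Theorem 1, and §§A.4–A.5 prove Theorem 2. The three lemmas are proved in §A.6.

*Notation.* By scale invariance we take $\sigma_{11}=1$. The letters $C,c$ denote positive constants that may change, and $n$ is large. Contour integrals $\oint$ include the factor $(2\pi\mathrm i)^{-1}$. We write $\|f\|_K=\sup_K|f|$, $(n)_k=n!/(n-k)!$, and $f[t_1,\ldots,t_k]$ for a divided difference. Markov's inequality states that $\|f'\|_{[a,1]}\leq2k^2(1-a)^{-1}\|f\|_{[a,1]}$ for polynomials of degree $k$.

Let $A=D^TD$, and let $d_t$ be the projection of $d$ on the eigenspace of $A$ with eigenvalue $t$. Define

$$
\nu=\sum_t\|d_t\|^2\delta_t,\quad \Lambda=\frac1n\sum_{j=1}^p\lambda_j^2\delta_{\lambda_j},\quad B(w)=A(wI-A)^{-1},\quad v(w)=d+B(w)d .
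$$

Then $\nu\{0\}=1-\rho^2$ and $\mu_k=\int t^k\,\mathrm d\nu$. The functions $B$ and $v$ extend analytically to $\mathbb C\setminus[a,1]$, and $\mu(w)=d^Tv(w)$ has the expansion $\sum_{k\geq0}\mu_kw^{-k}$ at infinity.

*Truncation.* Put $L=\exp\{(\log n)^{1/2}\}$. This exceeds every fixed power of $M$ and is $n^{o(1)}$. Let $\tilde X_{ij}$ be $X_{ij}1(|X_{ij}|\leq L)$, centred and standardized. By Condition 1, uniformly in $j$,

$$
|\tilde X_{ij}|\leq3L,\qquad E(X_{ij}\tilde X_{ij})=1-O(L^{-2}),\qquad E(X_{ij}-\tilde X_{ij})^4\to0. \tag{A1}
$$

### A.1. Expansion of the estimator

Let $\Delta_i=X_iX_i^T-I$ and $\Delta_{ij}=(X_i-X_j)(X_i-X_j)^T/2-I$. For a complex symmetric matrix $B$ and a complex vector $v$, put

$$
W_k=\frac1{(n)_k}\sum_{i_1,\ldots,i_k\ \mathrm{distinct}}v^T\Delta_{i_1}B\Delta_{i_2}\cdots B\Delta_{i_k}v .
$$

Define $W_k^\circ$ by using $\Delta_{i_lj_l}$ in place of $\Delta_{i_l}$ and averaging over $2k$ distinct indices. Define $\tilde W_k$ by using truncated variables in $W_k$. Call $(k,B,v)$ admissible if

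$$
1\leq k\leq2M+3,\qquad \|B\|\leq M^3,\qquad\|v\|\leq M^3,\qquad \|B\|_F^2\leq n(1+C/M).
$$

**Lemma 1.** *The following hold uniformly over admissible triples, where primes indicate a second triple.*

(i) *We have $nE|W_k^\circ-W_k|^2=O(n^{-c})$.*

(ii) *Terms of different orders are uncorrelated, $nE|W_1|^2\leq C\|v\|^4$, and for $k\geq2$,*

$$
nE(W_kW_k')=2(v^Tv')^2\{n^{-1}\operatorname{tr}(BB')\}^{k-1}+O(n^{-c}).
$$

(iii) *For $k\geq2$, we have $nE|W_k-\tilde W_k|^2=O(L^{-1})$.*

(iv) *For fixed $r$, the expected product of any $r$ variables of the form $n^{1/2}\tilde W_k$ equals the sum over pairings of the products of pairwise expectations, up to $O(n^{-c_r})$ with $c_r>0$.*

Define $K_0$ as in §4, now for any $q$, and let

$$
\Omega=K_0\cup\{w:\operatorname{dist}(w,[a,1])\leq M^{-2}\}.
$$

These sets are uniformly bounded. In a grid of mesh $M^{-3}$, take the union of the closed squares contained in $\Omega$, and let $\Gamma$ be its oriented boundary. Then $\Gamma\subset\Omega$ has length $O(M^3)$ and winds once around $[a,1]$.

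A point $w$ within $M^{-3}$ of $\Gamma$ is within $3M^{-3}$ of some $w^*\notin\Omega$. Hence $|w-t|\geq(1-3/M)|w^*-t|$ for $t\in[a,1]$. It follows that $(k,B(w),v(w))$ is admissible for $k\leq 2M+3$, and we denote the corresponding statistics by $W_k(w)$ and $W_k^\circ(w)$.

The series in §3 are the expansions at infinity of

$$
\psi=v(w)^Tv(z)=\int\frac{wz\,\nu(\mathrm dt)}{(w-t)(z-t)},\qquad \phi=\frac1n\operatorname{tr}\{B(w)B(z)\}=\int\frac{\Lambda(\mathrm dt)}{(w-t)(z-t)} .
$$

On $\Gamma\times\Gamma$ we have $|\psi|\leq M^C$ and $|\phi|\leq1+C/M$. With $g(t)=t^2P(t)$, the contour formula for divided differences gives

$$
\begin{aligned}
V(P)&=\frac2n\sum_{k=1}^{M+1}\oint_\Gamma\oint_\Gamma P(w)P(z)\psi^2\phi^k\,\mathrm dw\,\mathrm dz\\
&=\frac2n\sum_{k=1}^{M+1}\int g[s,s',t_1,\ldots,t_k]^2\,\nu(\mathrm ds)\nu(\mathrm ds')\Lambda^{\otimes k}(\mathrm dt).
\end{aligned}\tag{A2}
$$

Keeping only $s=s'=0$ yields

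$$
nV(P)\geq2(1-\rho^2)^2\sum_{k=1}^{M+1}\int P[t_1,\ldots,t_k]^2\,\mathrm d\Lambda^{\otimes k}. \tag{A3}
$$

**Lemma 2.** *For real polynomials of degree at most $M$,*

$$
nV(P)\leq M^C\|P\|_\Omega^2,\qquad \|P\|_\Omega^2\leq M^C\{nV(P)+\|P\|_{[a,1]}^2\}.
$$

*If $b(P)\leq1/2$, then $nV(P)\geq c$ and $\|P\|_\Omega^2\leq M^CnV(P)$.*

Put $\mathcal E(w)=\sum_{k=1}^{2M+3}W_k^\circ(w)$. The statistic $\hat\mu_j$ is the average of

$$
d^T(I+\Delta_{i_0i_0'})A(I+\Delta_{i_1i_1'})\cdots A(I+\Delta_{i_ji_j'})d
$$

over distinct indices. Expand this product, and use $v(w)=\sum_{l\geq0}w^{-l}A^ld$ and $B(w)=\sum_{l\geq1}w^{-l}A^l$. We find that, for $0\leq j\leq2M+2$, the coefficient of $w^{-j}$ in $\mu(w)+\mathcal E(w)$ is $\hat\mu_j$. Consequently,

$$
\hat\mu_0\{\hat\rho^2(P)-\rho^2\}=\Big\{\int tP(t)\,\mathrm d\nu-\rho^2\Big\}+\oint_\Gamma P\mathcal E\,\mathrm dw-\rho^2(\hat\mu_0-1). \tag{A4}
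$$

The first term on the right is at most $b(P)$ in absolute value.

By Lemma 1, $E|\mathcal E(w)|^2\leq M^C/n$ within $M^{-3}$ of $\Gamma$. The mean value property bounds $\mathcal E$ and $\mathcal E'$, at all points within $M^{-3}/2$ of $\Gamma$, by $M^C$ times the $L^2$ norm of $\mathcal E$ over the larger neighbourhood. Therefore

$$
E\sup_{w,z\in\Gamma}\big\{|\mathcal E(w)|^2+|\mathcal E[w,z]|^2\big\}\leq M^C/n. \tag{A5}
$$

### A.2. The estimated variance and the selected polynomial

Let $\mu^{(l)}(w)$ be $\mu(w)$ with $d^T$ replaced by the $l$th row of $D$, which has norm at most one. The identities

$$
\mu_0\psi(w,z)=\mu(w)-w\mu[w,z],\qquad \phi(w,z)=-\frac1n\sum_{l=1}^p\mu^{(l)}[w,z]
$$

hold term by term in the moments. Replace $\mu_0$ by $\hat\mu_0$, and add to $\mu$ and to each $\mu^{(l)}$ its error function $\mathcal E$. This produces functions $\hat\psi,\hat\phi$ for which the first line of (A2) equals $\hat V(P)$.

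By (A5), which also applies to each row of $D$, both $\hat\psi-\psi$ and $\hat\phi-\phi$ are $O_p(M^Cn^{-1/2})$ uniformly on $\Gamma\times\Gamma$. Thus

$$
|\hat V(P)-V(P)|\leq O_p(M^Cn^{-3/2})\|P\|_\Omega^2
$$

simultaneously for all $P$. By Lemma 2, with probability tending to one,

$$
\sup_{b(P)\leq1/2}|\hat V(P)/V(P)-1|\leq\epsilon_n,\qquad \epsilon_n=n^{-1/3}. \tag{A6}
$$

We work on this event.

For $\beta\in[1/n,1/2]$, let $V_\beta$ and $\hat V_\beta$ be the minima of $V$ and $\hat V$ over $\{b(P)\leq\beta\}$. These sets are compact and convex. They have a common interior point, given by $1-tP(t)=(1-t)^M$. Both minima are therefore continuous and nonincreasing in $\beta$.

Lemma 2 gives $V_\beta\geq c/n$. On the other hand, take $1-tP(t)=(1-t)^j$ with $j=\lfloor c_0\log n\rfloor$. Then $b(P)=(1-a)^j$ and $\|P\|_\Omega\leq C^j$. For small $c_0$, both $b(P)$ and $V(P)$ are at most $n^{-c}$. It follows that (4) has a unique root $\hat\beta$, and that $V_\beta=\ell_n^2\beta^2$ has a unique root $\beta_*$.

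Let $P_*$ attain $V_{\beta_*}$, and define $s_n=\ell_n\beta_*$. Considering the cases $b(P)\leq\beta_*$ and $b(P)>\beta_*$ shows that

$$
s_n\leq\max\{V(P)^{1/2},\ell_nb(P)\}\quad\text{for every }P. \tag{A7}
$$

In particular, $cn^{-1/2}\leq s_n\leq n^{-c}$.

If $\hat\beta\geq\beta_*$, then $s_n^2\leq\hat s^2\leq(1+\epsilon_n)V_{\hat\beta}\leq(1+\epsilon_n)s_n^2$. The other case is symmetric. Hence $\hat s^2$, $V_{\hat\beta}$ and $V(\hat P)$ all equal $s_n^2\{1+O(\epsilon_n)\}$.

The midpoint $\bar P$ of $\hat P$ and $P_*$ has $b(\bar P)\leq\max(\hat\beta,\beta_*)$, so $V(\bar P)\geq s_n^2(1-C\epsilon_n)$. By the parallelogram law,

$$
V(\hat P-P_*)=2V(\hat P)+2V(P_*)-4V(\bar P)\leq C\epsilon_ns_n^2 .
$$

Also $\|\hat P-P_*\|_{[a,1]}\leq(\hat\beta+\beta_*)/a\leq Cs_n$. Lemma 2 and (A5) now give

$$
\oint_\Gamma(\hat P-P_*)\mathcal E\,\mathrm dw=O_p(M^C\epsilon_n^{1/2}s_n)=o_p(s_n). \tag{A8}
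$$

### A.3. Asymptotic normality

Apply (A4) with $P=\hat P$. The approximation error is at most $\hat\beta=o_p(s_n)$, and (A8) lets us use $P_*$ in the integral. Lemma 2 gives

$$
\|P_*\|_\Omega\leq M^Cn^{1/2}s_n, \tag{A9}
$$

so by Lemma 1(i) we may replace every $W_k^\circ$ by $W_k$ at a total cost $o_p(s_n)$. The terms with $k>M+2$ integrate to zero, because $W_k(w)=O(|w|^{1-k})$ at infinity.

The term with $k=1$ is $n^{-1}\sum_i\operatorname{tr}(\Delta_iC_*)$, where

$$
C_*=\sum_{s,t}g[s,t]d_sd_t^T,\qquad g(t)=t^2P_*(t).
$$

We have $g[0,0]=0$. Since $\|g(t)-t\|_{[a,1]}\leq\beta_*$, Markov's inequality gives $g[s,t]=1+O(M^2\beta_*)$ for all other pairs. The matrices $d_sd_t^T$ are orthogonal, with squared norms summing to one. Thus $\|C_*-dd^T+d_0d_0^T\|_F\to0$.

Now $\operatorname{var}(X_1^THX_1)\leq C\|H\|_F^2$ for every real $H$, and $\hat\mu_0-1=n^{-1}\sum_id^T\Delta_id+O_p(n^{-1})$. We conclude that

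$$
\hat\mu_0(\hat\rho^2-\rho^2)=Q_1+Q_2+o_p(s_n),
$$

where

$$
Q_1=\frac1n\sum_{i=1}^n\{(1-\rho^2)d^T\Delta_id-d_0^T\Delta_id_0\},\qquad Q_2=\sum_{k=2}^{M+2}\oint_\Gamma P_*(w)W_k(w)\,\mathrm dw .
$$

These variables are real, centred and uncorrelated. We have $EQ_1^2=\tau^2/n$. Lemma 1(ii), (A2) and (A9) give $EQ_2^2=s_n^2\{1+o(1)\}$.

Truncation changes $Q_2$ by $o(s_n)$ in $L^2$, by Lemma 1(iii) and (A9). It changes $Q_1$ by $o(n^{-1/2})$ in $L^2$, since (A1) implies $E\{u^T(X_1-\tilde X_1)\}^4\to0$ uniformly over unit vectors $u$.

After truncation, $(Q_1+Q_2)/(s_n^2+\tau^2/n)^{1/2}$ is an integral of variables $n^{1/2}\tilde W_k$ against a nonrandom complex measure of total variation at most $M^C$. Its variance tends to one. By Lemma 1(iv), each of its moments converges to the corresponding standard normal moment. This proves (5).

It remains to evaluate $s_n$. Since $\beta_*\leq n^{-c}$, Markov's inequality shows that each fixed derivative of $1-tP_*(t)$ tends to zero uniformly on $[a,1]$. For fixed $k$, therefore,

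$$
P_*[t_1,\ldots,t_k]=\frac{(-1)^{k-1}}{t_1\cdots t_k}+o(1)
$$

uniformly on $[a,1]^k$. By (A3),

$$
\liminf\frac{ns_n^2}{2(1-\rho^2)^2}\geq\sum_{k\geq1}q^k .
$$

For $q\geq1$ the sum diverges. As $\tau^2$ is bounded, (6) follows.

For $q<1$, choose $q_1\in(q,1)$ and a circle $|w-c_1|=c_2<c_1$ enclosing all the discs $|w-t|\leq q_1^{1/2}t$ with $t\in[a,1]$. Take $P(w)=\{1-(1-w/c_1)^M\}/w$, and use this circle in (A2). On it, $|\phi|\leq q_n/q_1$ and $|\psi|\leq C$. Moreover, $b(P)$ and the difference $P(w)-1/w$ on the circle are both $O\{(c_2/c_1)^M\}$.

Taking residues outside the circle, the double integral of $(wz)^{-1}\psi^2\phi^k$ equals $\psi(0,0)^2\phi(0,0)^k=(1-\rho^2)^2q_n^k$. Now (A7) gives the matching upper bound, and Theorem 1 is proved. ∎

### A.4. Proof of Theorem 2(i)

For a compact set $K$ with 0 in its interior, let $\omega(K)$ be the probability that Brownian motion from 0 reaches $\partial K$ before $[a,1]$. This is nonincreasing in $K$. Subharmonicity of $\log|f|$ gives the two-constants inequality

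$$
|f(0)|\leq\|f\|_{K\cap[a,1]}^{1-\omega(K)}\,\|f\|_K^{\omega(K)} \tag{A10}
$$

for polynomials $f$.

**Lemma 3.** *Let $K\subset K'$ be such sets inside a fixed disc. Suppose that, whenever $u+\mathrm iv\in\partial K$, the set $K'$ contains no point $u+\mathrm iv'$ with $|v'|>|v|+\epsilon$. Then $\omega(K)-\omega(K')\leq C/\log(1/\epsilon)$ for small $\epsilon$.*

Fix a small $\epsilon>0$. We write $o_\epsilon(1)$ for a bound that tends to zero with $\epsilon$, uniformly in large $n$. Define

$$
\varphi_\epsilon(w)=\int\frac{\Lambda(\mathrm dt)}{|w-t|^2+\epsilon^2},\qquad K_\epsilon=\{w:\varphi_\epsilon(w)\geq1\}.
$$

Since $\varphi_\epsilon(u+\mathrm iv)=\varphi_0\{u+\mathrm i(v^2+\epsilon^2)^{1/2}\}$ is strictly decreasing in $|v|$, Lemma 3 gives

$$
\omega_n\leq\omega(K_\epsilon)\leq\omega_n+o_\epsilon(1). \tag{A11}
$$

As $q>1$, the sets $K_0$ and $K_\epsilon$ contain a fixed neighbourhood of $[0,a]$. They also lie in a fixed disc. Hence the probabilities in (A11) are bounded away from 0 and 1.

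Apply (A10) to $K_0$ and $f(w)=1-wP_*(w)$. By (A9),

$$
1\leq s_n^{1-\omega_n}(M^Cn^{1/2}s_n)^{\omega_n},
$$

so $s_n\geq M^{-C}n^{-\omega_n/2}$.

For the converse, let $K^+$ be the union of the closed squares of the grid $\epsilon\mathbb Z^2$ that are within distance $\epsilon$ of $K_0\cup[0,1]$. Then $\Omega\subset K^+$. Let $\mathcal O$ be the interior of the union of the grid squares meeting $K^+$. Both sets are symmetric about the real axis and meet it, and each vertical line, in an interval. Thus $\mathcal O$ is simply connected and $K^+$ has connected complement. Only finitely many such pairs occur for fixed $\epsilon$, so constants may depend on the pair.

Moving a point of $\partial K_0$ away from the real axis by at least $C\epsilon^{1/2}$ increases its distance from every $t\in[0,1]$ by more than $5\epsilon$. The moved point is then outside $\bar{\mathcal O}$. Lemma 3 shows that $\omega^+=\omega(\bar{\mathcal O})\geq\omega_n-o_\epsilon(1)$.

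Map $\mathcal O\setminus[a,1]$ conformally onto an annulus $1<|z|<\varrho$ by $\Phi$, with the slit going to the inner circle and $\Phi(0)>0$. Then $\Phi(0)=\varrho^{\omega^+}$. By symmetry, the boundary values on the two sides of the slit are conjugate, and hence reciprocal. So $F=\Phi^j+\Phi^{-j}$ extends analytically to $\mathcal O$. With $j=\lceil\log n/(2\log\varrho)\rceil$, the function $f=F/F(0)$ satisfies

$$
f(0)=1,\qquad \|f\|_{[a,1]}\leq Cn^{-\omega^+/2},\qquad \|f\|_{\mathcal O}\leq Cn^{(1-\omega^+)/2}.
$$

The Bernstein–Walsh theorem (Ransford, 1995, §6.3) provides a polynomial of degree at most $M$ within $C\vartheta^M\|f\|_{\mathcal O}$ of $f$ on $K^+$, where $C$ and $\vartheta<1$ depend only on $(K^+,\mathcal O)$. Symmetrize it to have real coefficients, normalize its value at 0, and write it as $1-wP(w)$. Then

$$
b(P)\leq Cn^{-\omega^+/2},\qquad \|P\|_\Omega\leq Cn^{(1-\omega^+)/2},
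$$

the second bound following from the maximum principle on $K^+$. Lemma 2 and (A7) give $s_n\leq M^Cn^{-\omega^+/2}$. Letting $\epsilon\to0$ proves the formula for $s_n$.

Finally, use primes for a population in $\mathcal G_n$. Then $\varphi'_\epsilon-\varphi_\epsilon\to0$ uniformly, and $\varphi_0\geq(1+c\epsilon^2)\varphi_\epsilon$ on bounded sets. Hence $K_\epsilon'\subset K_0$ and, likewise, $K_\epsilon\subset K_0'$. By (A11), $\omega_n'-\omega_n\to0$. ∎

### A.5. Proof of Theorem 2(ii)

We construct two mixtures over $\mathcal G_n$ that are close in total variation. Constants may depend on the fixed small $\epsilon$.

*Step 1: a perturbation of $\nu$.* Put

$$
K=K_{2\epsilon},\qquad \mathcal I=K\cap[a,1],\qquad \kappa=n^{-1/2}M^{-1},\qquad r_n=\kappa^{\omega(K)}.
$$

By (A10), $r_n|f(0)|\leq\max(\|f\|_{\mathcal I},\kappa\|f\|_K)$ for all polynomials $f$. The Hahn–Banach and Riesz theorems give measures $\chi$ on $\mathcal I$ and $\zeta$ on $K$, each of total variation at most one, such that

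$$
r_nf(0)-\int f\,\mathrm d\chi=\kappa\int f\,\mathrm d\zeta .
$$

Averaging with the conjugate identity makes $\chi$ real. The complement of $K$ is connected, so the identity extends to $f(t)=(t-w)^{-1}$ for $w\notin K$.

The set $K_\epsilon$ contains the $c\epsilon^2$-neighbourhood of $K$. Choose a smooth cut-off $\theta$ with bounded gradient, supported in $K_\epsilon$ and equal to one within $c\epsilon^2/2$ of $K$.

Move the mass of $\chi$ by at most $\kappa$ onto points $t_1,\ldots,t_J\in\mathcal I$, with $J\leq2/\kappa$, and call the resulting masses $\chi_j$. Let $\delta$ be the signed measure with mass $r_n$ at $t_0=0$ and mass $-\chi_j$ at $t_j$. Then

$$
|\delta(\mathbb R)|\leq\kappa,\qquad S(w)=\int\frac{\delta(\mathrm dt)}{t-w}=O(\kappa)\ \text{ on the support of }\bar\partial\theta. \tag{A12}
$$

Also, $|S|$ has bounded area integral over $K_\epsilon$.

*Step 2: the mixtures.* Replace $2J$ of the eigenvalues by $\lambda'_j=\lambda'_{J+j}=t_j$ $(j=1,\ldots,J)$. Sort the others into consecutive blocks of sizes between $M^2$ and $2M^2$, and replace each by the smallest value in its block. The total change is at most $2J+2M^2\leq n^{2/3}$. Put $\Lambda'=n^{-1}\sum_{j>2J}\lambda_j'^2\delta_{\lambda_j'}$.

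Let $Z_0,\ldots,Z_p$ be independent $N(0,I_n)$ vectors, and let $O$ be an independent Haar orthogonal $p\times p$ matrix. For $s\in[0,1]$, take the design matrix and response vector

$$
(\lambda_1'^{1/2}Z_1,\ldots,\lambda_p'^{1/2}Z_p)\,O,\qquad y^{(s)}=\sum_{j=0}^J\nu_j(s)^{1/2}Z_j,
$$

where $\nu_0(s)=1+sr_n$ and $\nu_j(s)=|\chi_j|-s\chi_j$.

Given $O$, the rows are a sample from a member of $\mathcal G_n$ with $1-\rho^2=\nu_0(s)/\sum_j\nu_j(s)$. Since $\kappa=o(r_n)$, the values of $\rho^2$ at $s=0$ and $s=1$ differ by at least $r_n/3$.

Let $\Xi=\sum_{j=1}^p\lambda_j'Z_jZ_j^T$. The conditional law of the design given $(\Xi,y^{(s)})$ is free of $s$, so it suffices to compare the laws of this pair. For real symmetric $T$, write $G_t=(I-2\mathrm itT)^{-1}$ and $e_s=\exp\{\mathrm i\operatorname{tr}(T\Xi)+\mathrm i\xi^Ty^{(s)}\}$. Gaussian integration gives

$$
E(e_s)=\prod_{j=1}^p(\det G_{\lambda_j'})^{1/2}\exp\Big\{-\frac12\sum_{j=0}^J\nu_j(s)\xi^TG_{t_j}\xi\Big\}.
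$$

Therefore

$$
\partial_sE(e_s)=-\tfrac12\,\xi^T\Big(\int G_t\,\mathrm d\delta\Big)\xi\,E(e_s). \tag{A13}
$$

*Step 3: representing products.* Say that a matrix function $\mathcal F(T)$ has cost at most $h$ if there is a complex random matrix $H$, depending only on $Z_{J+1},\ldots,Z_p$, such that

$$
E\|H\|_F^2\leq h^2,\qquad E(He_s)=\mathcal F(T)E(e_s)\quad\text{for all }T,\xi,s .
$$

Cost obeys the triangle inequality, including for integrals. We claim that, for $0\leq k\leq M$,

$$
\prod_{l=1}^k\int\frac{f_l(t)}t(G_t-I)\,\Lambda'(\mathrm dt)\quad\text{has cost at most}\quad Cn^{1/2}\prod_{l=1}^k\|f_l\|_{L^2(\Lambda')}. \tag{A14}
$$

For $k=0$, take $H=I$. Otherwise, expand the product over indices $j=(j_1,\ldots,j_k)$. The summand is constant on each product of blocks, and at least half the tuples there have distinct entries. We may therefore sum over distinct tuples only, at most doubling the coefficients. The new coefficients $c(j)$ satisfy

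$$
\sum_j|c(j)|^2\leq4n^{-k}\prod_l\|f_l\|_{L^2(\Lambda')}^2.
$$

Put $U_j=Z_jZ_j^T-I$ and $H=\sum_jc(j)U_{j_1}\cdots U_{j_k}$. Since $E(U_je^{\mathrm itZ_j^TTZ_j})=(G_t-I)E(e^{\mathrm itZ_j^TTZ_j})$, this $H$ represents the product.

For a permutation $\pi$, let $a_\pi=E\operatorname{tr}(U_1\cdots U_kU_{\pi(k)}\cdots U_{\pi(1)})$. These numbers are nonnegative by the Gaussian moment formula. The Cauchy–Schwarz inequality gives $E\|H\|_F^2\leq\sum_j|c(j)|^2\sum_\pi a_\pi$.

To bound the last sum, consider the symmetric matrix $H_0=(n)_k^{-1}\sum U_{j_1}\cdots U_{j_k}$, summed over distinct indices in $\{1,\ldots,n\}$. Lemma 1(ii) with $m=n$ and $B=I$, together with polarization, shows that each entry of $H_0$ has second moment $O(1/n)$. Hence $\sum_\pi a_\pi=(n)_kE\|H_0\|_F^2\leq Cn^{k+1}$, which proves (A14).

An additional factor $G_{t_j}$ with $j\geq1$ multiplies this cost bound by at most $Cn$, as one sees by multiplying $H$ by $Z_{J+j}Z_{J+j}^T$. The factor $G_0$ is the identity.

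*Step 4: the cost of the derivative.* Let $\pi_w$ be the probability measure proportional to $(|w-t|^2+\epsilon^2)^{-1}\Lambda'(\mathrm dt)$. Its normalizing constant is $\varphi_\epsilon(w)+o(1)$. Define the commuting matrices

$$
\mathcal A(w)=\int G_t\,\mathrm d\pi_w,\qquad \mathcal B(w)=I-(I-2\mathrm iwT)\mathcal A(w)=\int\frac{w-t}t(G_t-I)\,\mathrm d\pi_w .
$$

For $w\in K_\epsilon$, the matrix $\mathcal B(w)$ is a factor of the form in (A14), with

$$
\|f\|_{L^2(\Lambda')}^2\leq\frac{1-c\epsilon^2}{\varphi_\epsilon(w)+o(1)}\leq\vartheta^2
$$

for a constant $\vartheta<1$. The matrices $\mathcal A-I$ and $\bar\partial\mathcal A$ are such factors with bounded norms.

Let $F=\mathcal A\sum_{k=0}^{M-1}\mathcal B^k$. Then $(I-2\mathrm iwT)F=I-\mathcal B^M$. It follows that $G_t=F(t)+\mathcal B(t)^MG_t$ for real $t$, and that $\bar\partial F=M\mathcal B^{M-1}\bar\partial\mathcal A$. The Cauchy–Pompeiu formula for $\theta F$ now yields the exact identity

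$$
\int G_t\,\mathrm d\delta=\int\mathcal B(t)^MG_t\,\mathrm d\delta+\frac1\pi\iint S\,\big(F\,\bar\partial\theta+M\theta\,\mathcal B^{M-1}\bar\partial\mathcal A\big),
$$

where the last integral is with respect to area. By (A12) and (A14), its cost is at most

$$
Cn^{1/2}(n\vartheta^M+\kappa+M\vartheta^{M-1})=o(1).
$$

Let $H$ be the representing matrix. It is independent of $Z_0$, so Gaussian integration in $Z_0$ turns (A13) into

$$
\partial_sE(e_s)=E\Big\{\frac{Z_0^THZ_0-\operatorname{tr}H}{2\nu_0(s)}\,e_s\Big\}.
$$

Integrate over $s$ and use uniqueness of Fourier transforms of finite measures. The total variation distance between the mixtures at $s=0$ and $s=1$ is then at most

$$
E|Z_0^THZ_0-\operatorname{tr}H|\leq(2E\|H\|_F^2)^{1/2}=o(1).
$$

Under one of the mixtures, any estimator therefore errs by at least $r_n/6$ with probability at least $1/2-o(1)$. An interval with the stated coverage contains both values of $\rho^2$ with probability at least $1-2\alpha-o(1)$. By (A11), $r_n/6>n^{-\omega_n/2-\eta}$ if $\epsilon$ is small enough. ∎

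### A.6. Proofs of the lemmas

*Proof of Lemma 1.* We may assume $\|v\|\leq1$ and $\|B\|_F^2\leq n$, since rescaling changes each statistic by a factor at most $M^C$.

The matrix $\Delta_{ij}$ is the symmetrization in $(i,j)$ of $\Delta_i-X_iX_j^T$. Thus $W_k^\circ$ is a signed sum of averages over distinct indices, which we call chains. In a chain, each of the $k$ factors is either $\Delta_i$ or a split factor $X_iX_j^T$. The chain without split factors is $W_k$. We study $n^{r/2}$ times the expected product of $r$ chains, where either $r=2$ or all variables are truncated. Constants may depend on $r$.

*Step 1: diagrams.* Call each sample index in a chain a site, and each occurrence of $X$ a leg. A factor $\Delta_i$ is one site with two legs, and a split factor is two sites with one leg each. Every leg is attached either to an end vector $v$ or to a matrix $B$, which we call an edge.

Group sites with equal sample indices into classes. A class has at most one site from each chain. A class with a single site makes the expectation vanish.

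Expanding in cumulants partitions the legs of each class into vertices. No vertex is a single leg. Because $\Delta_i$ is centred, no vertex consists of exactly the two legs of one site. By independence of the components, the legs of a vertex share one coordinate in $\{1,\ldots,m\}$. A vertex with $l\leq2r$ legs carries a cumulant weight bounded by $(CL)^l$, and by 1 if $l=2$. No edge joins a vertex to itself, since its ends belong to different sites of one chain.

A diagram is a choice of split factors, classes and vertices. Its value is the sum, over the vertex coordinates, of the product of all weights and all matrix and vector entries.

Suppose there are $k_+$ factors in total, of which $h$ are split, and let $s=\sum_{\text{classes}}(\text{size}-2)$. There are $k_+-r$ edges and $(k_++h-s)/2$ classes. The value therefore enters with a coefficient of modulus

$$
\{1+O(M^2/n)\}\,n^{-(k_+-r+h+s)/2}. \tag{A15}
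$$

*Step 2: the value of a diagram.* Call an edge good if it belongs to a component consisting of two vertices joined by two edges, with no other legs. Such a component has value at most $n$ in modulus. Let $e$ be the number of remaining edges, which we call bad. We claim that

$$
|\text{value}|\leq(CL)^{2e+2r}\,n^{(k_+-r)/2-ce}. \tag{A16}
$$

If every summation index occurs in at least two arrays, repeated use of the Cauchy–Schwarz inequality bounds the sum of the absolute products by the product of the Frobenius norms. This gives (A16) without the term $ce$.

At any bad edge, one of the following operations improves this bound by a factor $M^3n^{-1/2}$ and leaves every remaining index in at least two arrays.

(a) If both end vertices have at least three legs, bound the entries of the edge by $M^3$ and delete it.

(b) Suppose an end vertex has two legs, and its other leg is attached to an end vector or a nonparallel edge. Sum over that vertex. This produces a vector of norm at most $M^3$, or a matrix of Frobenius norm at most $M^3n^{1/2}$.

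(c) Suppose an end vertex has two legs, and its other leg is attached to a parallel edge. The opposite vertex then has at least three legs, because the edge is bad. Summing over the first vertex produces the diagonal of a matrix product, which is a vector of norm at most $M^3n^{1/2}$.

Degrees are at most $2r$, so we can select at least $ce$ bad edges at mutual graph distance at least three. The operations at these edges do not interact, and (A16) follows.

*Step 3: the number of diagrams.* Put $N=e+h+s$. Call a class regular if it consists of two sites with two legs each and all four legs lie on good edges. At most $s+2h+2e+2r$ classes are irregular. The split factors, the irregular classes and their vertices can thus be specified in at most $M^{C(N+1)}$ ways.

These data determine the diagram. To see this, read each chain from left to right. Its first site is in an irregular class. Suppose the next site is in a regular class, and the vertices of the preceding site are known. The edge between the two sites is good, and its known left vertex identifies its parallel edge. The far end of that parallel edge identifies the second site in the new class, together with one vertex. The two remaining legs form the other vertex.

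By (A15) and (A16), all diagrams with $N\geq1$ together contribute at most

$$
\sum_{N\geq1}\{(ML)^Cn^{-c}\}^N=O(n^{-c/2}).
$$

This proves (i), where every diagram has $h\geq2$.

*Step 4: the main terms.* If $N=0$, all classes are pairs and all edges are good. Paired sites then have equally many legs on edges, and the pairing propagates along the edges. Hence whole chains of equal length are matched, in the same or in reverse order.

A pair of chains of length $k\geq2$ contributes $2(v^Tv')^2\{n^{-1}\operatorname{tr}(BB')\}^{k-1}$. A pair of length one contributes the covariance of two quadratic forms, which is bounded by Condition 1. The sum over diagrams with $N=0$ factorizes over the matched pairs. This proves (iv) and the formulae in (ii). Terms of different orders are exactly uncorrelated, since some class is then a single site.

If only one of two chains is truncated, the main term is

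$$
2(v^THv')^2\{n^{-1}\operatorname{tr}(BHB'H)\}^{k-1},\qquad H=\operatorname{diag}\{E(X_{1j}\tilde X_{1j})\}.
$$

By (A1), it differs from the previous main term by $O(ML^{-2})$. Taking $B'=\bar B$ and $v'=\bar v$ and expanding the square proves (iii). ∎

*Proof of Lemma 2.* The first inequality follows from (A2). Within $M^{-2}$ of $[a,1]$, Taylor's formula and Markov's inequality give $|P(w)|\leq C\|P\|_{[a,1]}$.

At any other $w\in\Omega$ we have $\int|w-t|^{-2}\,\mathrm d\Lambda\geq1$. For nodes $t_l\in[a,1]$, Newton's interpolation formula is

$$
P(w)=\sum_{k=1}^{M+1}P[t_1,\ldots,t_k]\prod_{l<k}(w-t_l).
$$

Since $|w-t_k|\geq M^{-2}$, it implies

$$
|P(w)|^2\leq(M+1)M^4\sum_{k=1}^{M+1}P[t_1,\ldots,t_k]^2\prod_{l\leq k}|w-t_l|^2 .
$$

Average over independent nodes with law proportional to $|w-t|^{-2}\Lambda(\mathrm dt)$. The normalizing constant is at least one, so (A3) gives $|P(w)|^2\leq M^CnV(P)$.

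Finally, if $b(P)\leq1/2$, then $\|P\|_{[a,1]}\leq3/(2a)$, and the first term in (A3) is at least $(1-\rho^2)^2q_n/2$. ∎

*Proof of Lemma 3.* If some points of $\partial K$ lie within $\epsilon^{1/2}$ of $[a,1]$, let $u_0$ be their smallest real part. A path in $K$ from 0 to one of them meets the line $\operatorname{Re}w=u_0$. By hypothesis, it does so within $2\epsilon^{1/2}$ of the point $u_0\geq a/2$. Brownian motion hits so small a disc before leaving a fixed disc with probability $O\{1/\log(1/\epsilon)\}$.

Every other point of $\partial K$ is within $2\epsilon$ of a ray outside $K'$. From such a point, the probability of travelling a distance $\epsilon^{1/2}$ without hitting that ray is $O(\epsilon^{1/4})$, as the square-root map shows. The strong Markov property completes the proof. ∎
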